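# The Price of Static Prioritization in Multi-Stage Care with Reentrance: Sharp Exponents in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the priority decision of a single nurse in the reentrant care model of Liu, Lu and Shi. Patients need up to $R$ services separated by rests, and a needy patient with $r$ services left costs $r^a$ per period. For every $0\le a<1$, we determine how far their shortest-first and longest-first rules can be from optimal. We work in heavy traffic: the mean rest is $N\to\infty$ periods, the spare capacity is of order $N^{-1/2}$, and the service probability $\beta<1$ is fixed. In the worst case, the better of the two rules costs $R^{\varphi(a)+o(1)}$ times the optimum as $R\to\infty$, where $\varphi(a)=\min\{1-a,\max\{a,1/(4-2a)\}\}$. We also find the exact exponent for the best of all $R!$ static priority orders, chosen with knowledge of the instance. It equals $1/4$ at $a=0$, $2/7$ at $a=1/3$, and $a(1-a)$ for $a\ge1/2$. Thus every static order can be polynomially suboptimal even when all patients have the same holding cost.

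## 1 INTRODUCTION

An inpatient calls on a nurse many times and rests between calls. When several patients are waiting, the choice of whom to serve therefore has two effects. It decides who waits now, and it shifts all later requests of the patients who are kept waiting. A fixed ranking of patients is easy to use on a ward, so it is important to know how much such a ranking gives up.

Liu, Lu and Shi [9] model this decision with a holding cost $r^a$, where $r\le R$ is the number of services that a patient still needs. They propose the shortest-first rule for small $a$ and the longest-first rule for large $a$. Their evidence is a threshold theorem for two patients with deterministic times, together with simulations. Both compare the two rules with each other, which leaves open how much a different policy could save.

In this paper, we answer this question at the level of exponents, in heavy traffic with long rests. For $0\le a<1$, let

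$$
\varphi(a)=\min\Big\{1-a,\ \max\Big\{a,\frac1{4-2a}\Big\}\Big\},\qquad \psi(a)=(1-a)\chi(a),
$$

$$
\chi(a)=\begin{cases}\max\Big\{\dfrac1{1+3(1-a)^2},\ \dfrac{a(2-4a+3a^2)}{1-a+a^2}\Big\},&a\le 1/3,\\[3mm] \max\Big\{\dfrac1{3-2a},\ a\Big\},&a\ge1/3.\end{cases}
$$

We show that the worst-case ratio to the optimal cost is $R^{\varphi(a)+o(1)}$ for the better of the two rules, and $R^{\psi(a)+o(1)}$ for the best static order. Some values are shown below.

| $a$ | $0$ | $1/4$ | $1/3$ | $1/2$ | $3/4$ |
|---|---|---|---|---|---|
| Better of the two rules, $\varphi$ | $1/4$ | $2/7$ | $1/3$ | $1/2$ | $1/4$ |
| Best static order, $\psi$ | $1/4$ | $12/43$ | $2/7$ | $1/4$ | $3/16$ |

The lower bounds come from stable instances of the original discrete-time model, on which explicit queue-ratio policies achieve the savings. The upper bounds show that, in this regime, no policy saves more for any patient mix.

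The closest earlier work concerns scheduling with feedback. With Poisson arrivals and instantaneous feedback, Klimov [8] proves that a static order is optimal for linear costs. Huang, Carmeli and Mandelbaum [6] give asymptotically optimal policies for feedback in conventional heavy traffic. Rests between services are the defining feature of the Erlang-R model [11]. For a two-class fluid clearing model with such rests, Feng, Hu and Kuang [4] characterize when no fixed priority is optimal, and they report numerical gaps of up to about 16%. In contrast, we obtain polynomial gaps with matching upper bounds, in a stochastic model where all patients share the same service and rest distributions.

Several of our tools are borrowed. Queue-ratio rules are taken from Gurvich and Whitt [5]. Our limit equation resembles Reed's convolution equation for many-server queues [10]. The lagged recursion behind our lower bound resembles the one for deterministic servers in [7].

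Section 2 describes the model, Section 3 gives the upper bounds, and Section 4 constructs the matching instances. Section 5 concludes. Appendix A lists notation and standard tools, and Appendix B contains the proofs.

## 2 The Model

**System dynamics and states.** We use the model of [9] with one nurse, starting empty. In each period a patient arrives with probability $\alpha$, and an arriving patient needs $r\in\{1,\dots,R\}$ services with probability $\theta_r$. New patients are *needy*. A service in progress ends with probability $\beta$ per period. The patient then leaves if no service remains, and otherwise becomes *content*. In each later period, a content patient becomes needy with probability $\gamma$.

A patient with $r$ services left is in *stage* $r$. Let $X_r(t)$ and $Y_r(t)$ count the needy and content patients in stage $r$, and let $Q=\sum_rX_r$. The cost of a policy $\pi$ is

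$$
J^\pi=E\sum_{t=1}^T\sum_{r=1}^R r^aX_r(t)=T\sum_r r^a\bar X_r,\qquad \bar X_r=\frac1T\sum_{t=1}^TEX_r(t).
$$

Let $J^*$ be its infimum over all non-anticipating, non-preemptive policies. Idling is allowed.

**Priority rules.** A *static rule* never idles and serves the stages in a fixed order. Shortest-first (SF) ranks stage $R$ last, and longest-first (LF) ranks stage $1$ last.

For a probability vector $u$, a *$u$-ratio rule* never idles and starts a stage-$r$ service only if $X_r\ge u_rQ$. Some nonempty stage qualifies whenever $Q>0$. A static rule that ranks stage $k$ last is a $u$-ratio rule with $u_k=1$.

**Heavy-traffic instances.** Fix $a\in[0,1)$ and $\beta\in(0,1)$. An *instance* consists of $R$, a distribution $\theta$ with $\theta_R>0$, and a number $\varepsilon>0$. Its $N$th system has

$$
\gamma=\frac1N,\qquad \alpha\sum_r r\theta_r=\beta-\frac{\varepsilon}{\sqrt N},\qquad T=T_N\ge N^3 .
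$$

Taking suprema over instances with a given $R$, define

$$
\mathrm{Gap}_2(R)=\sup\limsup_{N\to\infty}\frac{\min\{J^{\rm SF},J^{\rm LF}\}}{J^*},\qquad 
\mathrm{Gap}_s(R)=\sup\limsup_{N\to\infty}\frac{\min_{\pi\text{ static}}J^\pi}{J^*}.
$$

We write $\mathcal J^*$ for any subsequential limit of $J^*/(T\sqrt N)$. We write $\mathcal J_k$ for any such limit under any static rule that ranks stage $k$ last. Our bounds hold for all these limits.

Throughout, $R$ is sufficiently large in terms of $a$ and $\beta$. The notation $A\lesssim B$ means $A\le R^{o(1)}B$, with a factor that depends only on $R$, $a$ and $\beta$.

## 3 Guarantees for static priority rules

### 3.1 The limiting system

Let $\lambda_r=\beta\theta_r/\sum_l l\theta_l$, $\Lambda_r=\sum_{l\ge r}\lambda_l$ and $\lambda=\Lambda_1$. Measure time in units of the mean rest. Let $G$ be convolution with the density $e^{-t}$ on $t\ge0$, and put

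$$
P_r=1+G+\dots+G^{r-1},\qquad P_u=\sum_r u_rP_r,\qquad m_u=\sum_r ru_r.
$$

We use the same symbols for the transfer functions, in which $G$ becomes $z=1/(1+i\omega)$.

The fluctuation of net demand is a continuous centered Gaussian process $\xi$ with $\xi(0)=0$ and stationary increments. It is specified by $\operatorname{Var}\int h\,d\xi=\frac1{2\pi}\int|\hat h|^2f\,d\omega$, where

$$
f(\omega)=\beta(1-\beta)+\sum_r\lambda_r|P_r|^2-\Big|\sum_r\lambda_rP_r\Big|^2+\sum_{r<R}\Lambda_{r+1}|1-z^r|^2. \tag{1}
$$

Put $b(t)=E\sup_{0\le t'\le t}(\xi(t')-\varepsilon t')$ and $\bar b=b(\infty)$.

**Lemma 1.** *For every instance, every sequence of policies and $0<t\le\infty$,*

$$
\liminf_{N\to\infty}N^{-1/2}\sum_r\min(r,1+t)\bar X_r\ge b(t).
$$

*Consequently, $\mathcal J^*\ge V:=\sup_{0<t\le\infty}\min(R,1+t)^{a-1}b(t)$.*

Intuitively, holding one stage-$r$ patient through a surge of length $t$ postpones at most $\min(r,1+t)$ requests. Surges of different lengths are therefore best absorbed by different stages.

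**Lemma 2.** *Under a $u$-ratio rule, every subsequence has a further subsequence along which $\bar X_r/\sqrt N\to u_rEQ$ for all $r$. Here $Q$ is a continuous, nonnegative, square-integrable process on $\mathbb R$, jointly stationary with the increments of $\xi$, and*

$$
P_uQ(t)=\xi(t)-\varepsilon t+L(t), \tag{2}
$$

*where $L$ is continuous and nondecreasing and increases only when $Q=0$.*

A static rule thus keeps the whole limiting queue in its last-ranked stage $k$, and $\mathcal J_k=k^aEQ$.

### 3.2 Choosing the last-ranked stage

Define

$$
\tau_1(x,y)=\frac{a^2x+(1-a)y}{1+a},\qquad \tau_2(x,y)=\frac{(3a-1)x+2(1-a)-y}{3},
$$

$$
\tau(x,y)=\max\big\{ax,\ (1-a)(1-x),\ \min\{\tau_1(x,y),\tau_2(x,y)\}\big\}.
$$

**Lemma 3.** *Every instance satisfies $\mathcal J_1\lesssim R^{1-a}V$. Moreover:*

1. *If $\varepsilon\ge\log R$, then $\mathcal J_1\lesssim V$.*
2. *If $\varepsilon\le R^{-3}$, then $\mathcal J_R\lesssim V$.*
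3. *Otherwise, write $\varepsilon=VR^{-y}$. For every stage $k=R^x$, we have $\mathcal J_k\lesssim R^{\tau(x,y)}V$.*

The three terms of $\tau$ reflect three losses. In a short surge, stage $k$ is too expensive by a factor of up to $k^a$. In a long surge, it postpones too little work, which costs a factor of up to $(R/k)^{1-a}$. The third loss is an echo. Patients held at stage $k$ finish their stays at nearly the same time, about $k$ rests later. The postponed demand reappears then, so successive surges can accumulate.

**Theorem 4.** *For fixed $0\le a<1$ and $0<\beta<1$, we have $\mathrm{Gap}_2(R)\le R^{\varphi(a)+o(1)}$ and $\mathrm{Gap}_s(R)\le R^{\psi(a)+o(1)}$.*

## 4 Worst-case instances

Our first construction realizes all three losses, for every $k$ at once. Fix $0\le a<1/2$ and $a<y\le1-a$, and put

$$
\varepsilon=R^{-y},\qquad S=R^{1-a-y},\qquad j=S^{1/(1-2a)}.
$$

Give weight $r^{-1-2a}$ to every type $r\in\{1,2,4,\dots\}$ with $r\le j$, give weight $R^{-2}$ to type $R$, and normalize to obtain $\theta$.

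**Lemma 5.** *For fixed $a,y$ as above, this instance has $\mathcal J^*\lesssim1$ and $\mathcal J_k\gtrsim R^{\tau(x,y)}$ for every stage $k=R^x$.*

The bound on $\mathcal J^*$ is achieved by a ratio rule. Its vector $u$ mixes the uniform distributions on $\{1,\dots,h\}$, over powers of two $h\le R$, with weights proportional to $h^{-a}$. Spreading the queue over many stages disperses the echo. When $a=0$ and $y=1/4$, the resulting queue is shorter than that of every static rule by a factor of $R^{1/4-o(1)}$.

For larger $a$, one patient type suffices. The load is chosen so that frequent short surges and rare long surges contribute comparably to the cost.

**Lemma 6.** *Let $0<a<1$ and $\theta_R=1$. There is an $\varepsilon\in[1,\log R]$ for which $\mathcal J^*\lesssim1$ and $\mathcal J_k\gtrsim\max\{k^a,(R/k)^{1-a}\}$ for every $k$.*

Together, these instances match Theorem 4.

**Theorem 7.** *For fixed $0\le a<1$ and $0<\beta<1$, as $R\to\infty$,*

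$$
\mathrm{Gap}_2(R)=R^{\varphi(a)+o(1)},\qquad \mathrm{Gap}_s(R)=R^{\psi(a)+o(1)}.
$$

*Each lower bound is attained, for all sufficiently large $N$, by an instance on which a ratio rule achieves the saving.*

## 5 Conclusions and Future Work

We have found the exact exponents by which the two rules of [9], and static rules in general, can be improved in heavy traffic with long rests. Choosing correctly between shortest-first and longest-first can still lose a factor of $R^{1/2-o(1)}$. Optimizing the entire ranking leaves a polynomial loss for every $a<1$.

The lower bounds rule out better guarantees over the whole parameter range of the model. The upper bounds are proved only in the stated regime, and extending them to all loads remains open. Our results are asymptotic in $R$ and do not quantify the loss for the five-stage simulations of [9]. It would also be useful to know whether assignment among several nurses can disperse the echo.

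## References

[1] R. J. Adler and J. E. Taylor. *Random Fields and Geometry*. Springer, 2007.

[2] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[3] S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

[4] L. Feng, Y. Hu and X. Kuang. Prioritizing recurrent services. arXiv:2509.11383, 2025.

[5] I. Gurvich and W. Whitt. Scheduling flexible servers with convex delay costs in many-server service systems. *Manufacturing & Service Operations Management*, 11(2), 2009.

[6] J. Huang, B. Carmeli and A. Mandelbaum. Control of patient flow in emergency departments, or multiclass queues with deadlines and feedback. *Operations Research*, 63(4):892–908, 2015.

[7] P. Jelenković, A. Mandelbaum and P. Momčilović. Heavy traffic limits for queues with many deterministic servers. *Queueing Systems*, 47, 2004.

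[8] G. P. Klimov. Time-sharing service systems I. *Theory of Probability and Its Applications*, 19(3), 1974.

[9] W. Liu, M. Lu and P. Shi. Patient assignment and prioritization for multi-stage care with reentrance. arXiv:2406.12135, 2024.

[10] J. Reed. The G/GI/N queue in the Halfin–Whitt regime. *Annals of Applied Probability*, 19(6), 2009.

[11] G. B. Yom-Tov and A. Mandelbaum. Erlang-R: A time-varying queue with reentrant customers, in support of healthcare staffing. *Manufacturing & Service Operations Management*, 16(2):283–299, 2014.

## A Notations and standard tools

| Notation | Description |
|---|---|
| $v(t)$, $s(t)$ | $\operatorname{Var}\xi(t)$ and $v(t)/t$ |
| $g_r$ | Erlang density with $r$ phases of rate 1 |
| $\bar b(\mu)$ | $E\sup_{t\ge0}(\xi(t)-\mu t)$, so that $\bar b=\bar b(\varepsilon)$ |
| $\lVert\Phi\rVert^2$ | $\frac1{2\pi}\int\lvert\Phi\rvert^2f\,d\omega$ |
| $W$, $\ell$, $\delta$ | $R+1/\varepsilon$, $\log W$ and $1/\log R$ |

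Positive constants $c,C$ depend only on $a,\beta$, except in Section B.1, where they may depend on the instance but not on $N$. We write $\asymp$ for equality up to such constants.

Besides Burkholder's inequality, we use the following results [1, 2, 3]. All Gaussian processes below are centered and continuous.

- **Martingale central limit theorem.** Martingale arrays that satisfy a Lyapunov condition, and whose cumulative conditional covariances converge in probability to $t\Sigma$, converge weakly to Brownian motion with covariance $\Sigma$.
- **Sudakov–Fernique.** Increasing all increment variances of a Gaussian process does not decrease its expected supremum.
- **Borell–TIS.** If all variances are at most $K$, the supremum exceeds its mean by $x$ with probability at most $e^{-x^2/(2K)}$.
- **Gaussian concentration.** The same tail bound holds for a 1-Lipschitz function of a Gaussian vector in a Hilbert space whose covariance operator has norm at most $K$.
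- **Dudley's bound.** If $\eta$ is Gaussian with $\operatorname{Var}\eta(t)\le\sigma^2$ and $E(\eta(t)-\eta(t'))^2\le K|t-t'|$, then $\max_{[0,t]}|\eta|$ has $L^2$ norm at most $C(1+\sigma)\sqrt{\log(2+Kt)}$.

## B Proof

### B.1 Proof of Lemma 1 and Lemma 2

**A workload identity.** In the $N$th system, all sequences vanish for $t\le0$ and $\Delta$ is the backward difference. In this subsection, $G$ denotes the discrete operator

$$
Gh(t)=\sum_{i\ge1}\gamma(1-\gamma)^{i-1}h(t-i),\qquad\text{so that}\quad \Delta Gh(t)=\gamma(h-Gh)(t-1).
$$

Let $A_r(t)$ count type-$r$ arrivals in period $t$. Let $S_r(t)$ and $U_r(t)$ count stage-$r$ service completions and returns at the end of period $t-1$. Write $U_r(t)=\gamma Y_r(t-1)+M_r(t)$, with $M_R=0$. Let $D(t)$ be independent Bernoulli($\beta$) potential completions, and let $\Delta L=D-\sum_rS_r\ge0$ count the unused ones.

The balance equations are $\Delta Y_r=S_{r+1}-U_r$ and $\Delta X_r=A_r+U_r-S_r$. They give

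$$
\gamma Y_r(t-1)=G(S_{r+1}-M_r)(t),\qquad S_r=\sum_{l\ge r}G^{l-r}\big(A_l+(1-G)M_l-\Delta X_l\big). \tag{3}
$$

Put $B=\sum_rP_rX_r$. Summing the second identity over $r$ yields

$$
\Delta B=\sum_rP_rA_r+\sum_r(1-G^r)M_r-D+\Delta L=\Delta\xi_N-d+\Delta L. \tag{4}
$$

Here $\Delta\xi_N$ is the centered part of the first three terms, and $-d$ is their mean. With $\varepsilon_N=\varepsilon/\sqrt N$, we have $0\le d(t)-\varepsilon_N\le Ce^{-t/(2N)}$ for $t\ge1$.

At most one rest begins in each period. Hence $\sum_rY_r$ is stochastically dominated by a sum of independent Bernoulli variables with total mean $N$. It follows that $\gamma Y_r$ and the martingale differences $M_r$ have bounded moments of all orders. By Burkholder's and Minkowski's inequalities,

$$
\text{the oscillation of }\xi_N\text{ over any }n\text{ periods has }L^6\text{ norm at most }C\sqrt n. \tag{5}
$$

**Convergence of the input.** For $l\ge1$, the kernel of $G^l$ is bounded by $\gamma$. For $t\ge N^2$, (3) therefore gives

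$$
\gamma Y_r(t-1)-\Lambda_{r+1}=O_{L^2}(N^{-1/2})-\sum_{l>r}\Delta G^{l-r}X_l(t). \tag{6}
$$

Each term of the sum is $\gamma$ times a difference of two averages of past queue lengths.

Let $t_0$ be independent of the system and uniform on $\{1,\dots,T\}$. We observe the system from $t_0$, with time scaled by $N$ and space by $\sqrt N$. Suppose that $\sum_r\bar X_r=O(\sqrt N)$. Then (6) and the moment bounds give $\gamma Y_r\to\Lambda_{r+1}$ in $L^1$, uniformly over bounded scaled times.

The martingale central limit theorem now applies to the centered $A$, $D$ and $M_r$, which are conditionally independent. Their limiting covariances are $\lambda_r1_{r=l}-\lambda_r\lambda_l$, $\beta(1-\beta)$ and $\Lambda_{r+1}$, respectively. The scaled kernels converge to Erlang densities, and (5), which also holds for each martingale separately, controls the contribution of their tails. Thus the scaled increments of $\xi_N$ converge weakly to those of the process $\xi$ in (1).

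*Proof of Lemma 1.* We may pass to a subsequence with $\sum_r\bar X_r=O(\sqrt N)$ that attains the lower limit, since otherwise that limit is infinite. The kernel of $P_r$ is

$$
p_r(0)=1,\qquad p_r(i)=\gamma\Pr\{\mathrm{Bin}(i-1,\gamma)\le r-2\}\quad(i\ge1),
$$

which is nonincreasing. For finite $t$ and $0\le n\le Nt$, (4) gives

$$
\sum_{t_0-n<i\le t_0}(\Delta\xi_N-d)(i)\le B(t_0)-B(t_0-n)\le\sum_r\sum_{0\le i\le Nt}p_r(i)X_r(t_0-i).
$$

The right side has mean at most $\sum_r\min(r,1+t)\bar X_r$. Maximize the left side over $n$ and apply Fatou's lemma, noting that $-\xi(-\,\cdot)$ has the law of $\xi$. The case $t=\infty$ follows by monotone convergence. The last claim follows from $r^a\ge\min(R,1+t)^{a-1}\min(r,1+t)$. ∎

*Proof of Lemma 2.* **Second moments.** Let $H$ average over the lags $N+1,\dots,2N$. For some $c\in(0,1)$ and all large $N$, the kernels satisfy $G^l\ge cRH$ for $1\le l\le R$. Hence $cHP_r\le G^r$. At any time with $Q=0$,

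$$
B=GB-\sum_rG^rX_r\le(G-cH)B. \tag{7}
$$

The kernel $G-cH$ is nonnegative, with mass $1-c$ and first moment at most $N$.

Fix $t$. Let $Z=\max_{t'\le t}\{B(t')-\varepsilon_N(t-t')\}$, attained at $t'\ge0$, and let $t''\le t'$ be the last time with $Q=0$. By (7),

$$
B(t'')\le(1-c)\big(Z+\varepsilon_N(t-t'')\big)+\varepsilon_NN.
$$

The nurse does not idle, so $L(t')-L(t'')\le1$. Then (4) gives

$$
cZ\le1+\varepsilon_NN+\max_{t''\le t'\le t}\{\xi_N(t')-\xi_N(t'')-c\varepsilon_N(t-t'')\}.
$$

By (5), the range $t-t''\le N$ contributes at most $CN$ to the second moment of this maximum. The range $2^iN\le t-t''\le2^{i+1}N$ contributes at most $C2^{-i}N$. Since $Q(t)\le B(t)\le Z$, we obtain $\sup_tEQ(t)^2\le CN$.

**Tightness.** We have $Q=B-\sum_r(P_r-1)X_r$ and

$$
\Delta(P_r-1)X_r(t)=\gamma(X_r-G^{r-1}X_r)(t-1)=O_{L^2}(N^{-1/2}).
$$

So the scaled increments of $Q-L$ are C-tight, that is, tight with continuous limits. The process $L$ increases only just after a time with $Q=0$. Its increase over an interval is therefore at most 2 plus the oscillation of $Q-L$ there. Hence the scaled $Q$ and the scaled increments of $L$ are C-tight.

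**Collapse.** By (6) and the moment bound, the scaled partial sums of $A_r+U_r-\Lambda_r$ are C-tight. While $u_rQ-X_r>0$, no stage-$r$ service starts. Over $n$ such periods, $u_rQ-X_r$ grows by at most $1-\Lambda_rn$ plus the increment of a process that is C-tight after scaling.

Since $\Lambda_r\ge\lambda_R>0$, the scaled drift $-\Lambda_r\sqrt N$ tends to $-\infty$. Thus $(u_rQ-X_r)^+/\sqrt N\to0$ in probability, locally uniformly. The differences $u_rQ-X_r$ sum to zero, so their negative parts vanish as well.

**The limit.** Along a convergent subsequence, (4) becomes (2), with the initial value absorbed into $L$. The property that $L$ increases only at $Q=0$ is preserved. Shifting $t_0$ by $O(N)$ changes its law by $O(N/T)$ in total variation, so the limit is stationary. The moment bound controls the kernel tails and gives convergence of the means. ∎

### B.2 Two auxiliary lemmas

**Lemma 8.** *Every instance has the following properties.*

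1. *The covariance of $d\xi$ is a nonnegative measure. The function $s(t)$ is nondecreasing, $s(t)/t$ is nonincreasing, and $c\le s(t)\le C\min(1+t,R)$. For $t\ge1$, $s(t)\asymp\sum_r\lambda_rr\min(r,t)$. Also, $f(\omega)\le Cs(1/|\omega|)$ and $f(\omega)\le1+4\lambda/\omega^2$.*
2. *We have $b(1)\ge c\min(1,1/\varepsilon)$ and $c/\varepsilon\le\bar b\le s(\infty)/(2\varepsilon)$. If $\varepsilon t\le\sqrt{v(t)}$, then $b(t)\ge c\sqrt{v(t)}$ and $\bar b\ge cs(t)/\varepsilon$.*
3. *We have $\bar b((1-\delta)\varepsilon)\lesssim\bar b$. If $\varepsilon\ge\log R$, then $\bar b\le C/\varepsilon$.*

*Proof.* **Part 1.** Since $|z|^2+|1-z|^2=1$ and $P_{r+1}=1+zP_r$, induction gives

$$
|P_r|^2+\sum_{1\le l<r}|1-z^l|^2=r+2\operatorname{Re}\sum_{1\le l<r}(r-l)z^l. \tag{8}
$$

Let $\nu=\sum_r\lambda_r(g_1+\dots+g_{r-1})$ and $\kappa_0(t)=\int_t^\infty\nu$. Then $0\le-\nu'\le\nu\le\lambda$ and $\lambda+\int_0^\infty\nu=\beta$. Substituting (8) into (1) gives $f(\omega)=\sigma^2+2\int_0^\infty\kappa(t)\cos\omega t\,dt$, where

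$$
\sigma^2=2\beta-\beta^2-\lambda^2\asymp1,\qquad \kappa(t)=\kappa_0(t)-\lambda\nu(t)-\int_0^\infty\nu(t')\nu(t+t')\,dt'.
$$

Differentiating shows that $(1-\beta)\nu\le-\kappa'\le\nu$. So $\kappa$ is nonincreasing and $(1-\beta)\kappa_0\le\kappa\le\kappa_0$. The monotonicity claims follow from

$$
s(t)=\sigma^2+2\int_0^t(1-t'/t)\kappa(t')\,dt' .
$$

The contribution of type $r$ to $\kappa_0(t)$ lies between $\lambda_r(r-1-t)^+$ and $\lambda_r(r-1)$, and its integral is $\lambda_rr(r-1)/2$. With $\sum_rr\lambda_r=\beta$, this gives the estimates of $s$.

For $\omega>0$, successive half-periods of the cosine alternate in sign, so $f(\omega)\le\sigma^2+2\int_0^{\pi/(2\omega)}\kappa\le Cs(1/\omega)$. Dropping the negative term in (1) and integrating by parts gives

$$
f(\omega)\le1+\frac2\omega\int_0^\infty\nu(t)\sin\omega t\,dt\le1+\frac{4\lambda}{\omega^2}.
$$

**Part 2.** With $p(t)=\varepsilon t/\sqrt{v(t)}$, the normal tail estimate gives

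$$
b(t)\ge E(\xi(t)-\varepsilon t)^+\ge c\sqrt{v(t)}\,\frac{e^{-p(t)^2/2}}{1+p(t)^2}. \tag{9}
$$

Taking $t=\min(1,\varepsilon^{-2})$ and $t=\varepsilon^{-2}$ proves the first two lower bounds. Comparison with Brownian motion of variance $s(\infty)$ proves the upper bound.

If $p(t)\le1$, then (9) gives $b(t)\ge c\sqrt{v(t)}$. In this case $t'=s(t)/\varepsilon^2\ge t$ satisfies $v(t')\ge t's(t)=(\varepsilon t')^2$, so $\bar b\ge c\varepsilon t'$.

**Part 3.** On $t\le t'\le2t$, the process $\xi(t')/t'$ has variance at most $v(t)/t^2$. Its expected maximum is at most $C\sqrt{v(t)}/t$, by comparing $\xi$ with Brownian motion of variance $s(2t)$. Borell–TIS then gives

$$
\bar b(\mu)\le C\sum_{t\in2^{\mathbb Z}}\sqrt{v(t)}\exp\Big\{-\tfrac12\big[(\mu p(t)/\varepsilon-C)^+\big]^2\Big\}. \tag{10}
$$

Take $\mu=(1-\delta)\varepsilon$. Since $v(t)\le CRt$, the terms with $t\le1/(R\varepsilon^2)$ or $t\ge R^2/\varepsilon^2$ sum to at most $C/\varepsilon$. There are $O(\log R)$ other terms. Each one with $p(t)>3\sqrt{\log R}$ is at most $CR^{3/2}R^{-2}/\varepsilon$. Each remaining one is at most $e^{C\sqrt{\log R}}\,\bar b$, by (9). As $\bar b\ge c/\varepsilon$, the first claim follows.

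Now take $\mu=\varepsilon\ge\log R$. For $t\le1$ we have $v(t)\asymp t$, and these terms sum to at most $C/\varepsilon$. For $t>1$ we have $p(t)\ge c\varepsilon\max(1,\sqrt{t/R})$, and these terms sum to at most $CRe^{-c\varepsilon^2}\le1/\varepsilon$. ∎

**Lemma 9.** *Let $Q$ be as in Lemma 2. If $u_1=1$, then $EQ\lesssim\bar b$. For general $u$, suppose that $\varepsilon\le\log R$. Let $\Phi$ satisfy $\Phi(-\omega)=\overline{\Phi(\omega)}$ and $|\Phi|\le W^4|z|$, and put*

$$
\Psi=1-P_u/m_u-i\omega P_u\Phi .
$$

*If $\lVert\Psi\rVert\le\varepsilon/\ell^2$, then $EQ\lesssim\bar b/m_u+\ell(1+\lVert\Phi\rVert)$.*

*Proof.* **Comparison.** Suppose that $\bar Q\ge0$ is continuous, integrable and jointly stationary with $Q$, and that

$$
d(P_u\bar Q)\ge d\xi-\varepsilon\,dt+\tfrac14\delta\varepsilon\,dt. \tag{11}
$$

We claim that $Q\le\bar Q$. Let $F=Q-\bar Q$ and $\Gamma=\sum_ru_rG^{r-1}$. The derivative of $(P_u-1)F$ is $F-\Gamma F$. By (2) and (11), $F$ has locally finite variation. Since $dL=0$ on $\{F>0\}$,

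$$
dF^+\le\big(\Gamma(F^+)-F^+-\tfrac14\delta\varepsilon1_{\{F>0\}}\big)dt.
$$

Integrate over $[0,1]$ and take expectations. As $\Gamma$ is a probability kernel, stationarity gives $\Pr\{F>0\}=0$. Note that $\bar Q$ need not be adapted.

**Construction.** Let

$$
Z_0(t)=\sup_{t'\le t}\{\xi(t)-\xi(t')-(1-\delta)\varepsilon(t-t')\}.
$$

Lemma 8 gives $EZ_0\lesssim\bar b$. When $u_1=1$, the choice $\bar Q=Z_0$ proves the first claim.

In general, let $\eta$ and $\zeta$ be the stationary Gaussian processes obtained by passing $d\xi$ through the filters $\Phi$ and $\Psi$. Their standard deviations are $\lVert\Phi\rVert$ and $\lVert\Psi\rVert$, and

$$
d(P_u\eta)=d\xi-d(P_u\xi)/m_u-\zeta\,dt.
$$

Put $\mu=\delta\varepsilon/(4m_u)$ and $\hat\zeta=(\zeta-\delta\varepsilon/4)^+$, and define

$$
Z_1(t)=\sup_{t'\le t}\{-\eta(t')-\mu(t-t')\},\qquad Z_2(t)=\sup_{t'\le t}\int_{t'}^t(\hat\zeta-\mu),
$$

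$$
\bar Q=Z_0/m_u+\eta+Z_1+Z_2\ge0 .
$$

We have $dZ_0\ge d\xi-(1-\delta)\varepsilon\,dt$, $dZ_1\ge-\mu\,dt$ and $dZ_2\ge(\hat\zeta-\mu)dt$. The kernel $P_u$ is nonnegative with mass $m_u$, and $P_u\hat\zeta\ge\hat\zeta$. Therefore

$$
d(P_u\bar Q)\ge d\xi-\big((1-\delta)\varepsilon+\zeta-\hat\zeta+2m_u\mu\big)dt,
$$

which implies (11).

**Means.** Note that $\mu\ge W^{-3}/4$, $f\le CW$ and $|\Psi|\le CW^4$. Also, $E(\eta(t)-\eta(0))^2\le CW^9|t|$. Split each supremum into lags up to $W^{30}$ and dyadic blocks of lags $[t,2t]$ with $t\ge W^{30}$.

For $Z_1$, Dudley's bound shows that the first range contributes at most $C\ell(1+\lVert\Phi\rVert)$ to the mean. A later block contributes at most $E\max_{[0,2t]}\eta^2/(\mu t)\le CW^{12}\log(Wt)/t$. These contributions sum to at most 1.

For $Z_2$, the hypothesis on $\Psi$ and the inequality $\delta\ge1/\ell$ give $E\hat\zeta\le\varepsilon e^{-\ell^2/32}$. So the first range contributes at most 1, and $E\hat\zeta\le\mu/4$. The integral $\int_0^{2t}\hat\zeta$ is a $\sqrt{2t}$-Lipschitz function of $\zeta\in L^2[0,2t]$, whose covariance operator has norm at most $\sup|\Psi|^2f\le CW^9$. By Gaussian concentration, a later block contributes at most $C\sqrt{tW^9}\exp(-ct/W^{15})$. These contributions also sum to at most 1.

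Since $E\eta=0$ and $EQ\le E\bar Q$, the lemma follows. ∎

We shall repeatedly use the following bound. If $u$ is supported on $\{1,\dots,k\}$, then $P_u/m_u$ is a convex combination of $1,z,\dots,z^{k-1}$, so

$$
|1-P_u/m_u|\le\min(2,k|\omega|). \tag{12}
$$

### B.3 Proof of Lemma 3

Lemma 9 gives $\mathcal J_1\lesssim\bar b\le R^{1-a}V$. If $\varepsilon\ge\log R$, Lemma 8 gives $\bar b\le Cb(1)\le CV$, which proves part 1.

**A filter for stage $k$.** Let $\varepsilon\le\log R$. For real $n\in[1,W^3]$, put $q=1-1/n$, $w=\sqrt{nk}$ and

$$
\Phi=\Big(1-\frac{P_k}k\Big)\frac z{1-qz^k}.
$$

Then $|\Phi|\le2n|z|$. Since $i\omega P_k=(1-z^k)/z$, we have $\Psi=z^{k-1}\Phi/n$. We claim that

$$
\lVert\Phi\rVert^2\le C\log R\,\big(1+\min\{v(w)/k,R\}\big). \tag{13}
$$

Substitute $\omega=\tan\vartheta$, so that $z=e^{-i\vartheta}\cos\vartheta$ and $|z|^2d\omega=d\vartheta$. For $0<\vartheta<\pi/2$ we have $f\le Cs(1/\vartheta)$ and

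$$
|1-qz^k|\ge c\big(h(\vartheta)+\operatorname{dist}(k\vartheta,2\pi\mathbb Z)\big),\qquad h(\vartheta)=\min(1,1/n+k\vartheta^2).
$$

For $\vartheta\le1/k$, (12) shows that the integrand of $\lVert\Phi\rVert^2$ is at most $Cs(1/\vartheta)$. On each later interval of length $1/k$, both $s(1/\vartheta)$ and $h$ vary by bounded factors, and $|1-qz^k|^{-2}$ has integral at most $C/(kh)$. Hence

$$
\lVert\Phi\rVert^2\le C\int_0^3s(1/\vartheta)\,d\vartheta+C\int_{1/k}^3s(1/\vartheta)\min\Big(n,\frac1{k\vartheta^2}\Big)d\vartheta .
$$

The first integral is at most $C\log R$. With $t=1/\vartheta$, the second equals

$$
\frac1k\int_{1/3}^kv(t)\min(w^2/t^2,1)\,\frac{dt}t .
$$

Since $v$ increases and $v(t)/t^2$ decreases, $v(t)\min(w^2/t^2,1)\le\min\{v(w),v(k)\}$ on this range. As $v(k)\le CRk$, (13) follows.

**Part 2.** Take $k=R$ and $n=W^3$. By (13), Lemma 9 applies and gives $EQ\lesssim\bar b/R+\ell\sqrt R$. When $\varepsilon\le R^{-3}$,

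$$
\bar b/R\ge c/(\varepsilon R)\ge c\sqrt{R/\varepsilon}\ge c\ell\sqrt R.
$$

Thus $\mathcal J_R\lesssim R^{a-1}\bar b\le V$.

**Part 3.** Now $\ell\asymp\log R$, and $V\ge b(1)/2\gtrsim1$. Let $\rho=\sqrt{1+v(w)/k}$, and choose $n\in[1,W^3]$ so that $\varepsilon n=\ell^3\rho$. Such an $n$ exists by continuity. At $n=1$ the right side is larger. At $n=W^3$ the left side is larger, because $\rho^2\le CR\sqrt n$.

By (13), $\lVert\Psi\rVert\le C\sqrt\ell\,\rho/n\le\varepsilon/\ell^2$. So Lemma 9 gives

$$
\mathcal J_k\lesssim k^{a-1}\bar b+k^a\rho\le(R/k)^{1-a}V+k^a\rho. \tag{14}
$$

If $\rho\le2\ell^4$, the last term is $\lesssim k^aV$, as required.

Otherwise $n\ge2\ell^6$, and $(\varepsilon w)^2=k\rho^2\ell^6/n\le k\rho^2/2\le v(w)$. Part 2 of Lemma 8 then gives

$$
V\gtrsim w^{a-1}\sqrt k\,\rho,\qquad V\gtrsim R^{a-1}\frac{k\rho^2}{w\varepsilon}.
$$

Substituting $w=(\ell^3k\rho/\varepsilon)^{1/2}$, $\varepsilon=VR^{-y}$ and $k=R^x$, we obtain

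$$
\rho/V\lesssim R^{((1-a)y-ax)/(1+a)},\qquad \rho/V\lesssim R^{(2-2a-x-y)/3}.
$$

Hence $k^a\rho\lesssim R^{\min(\tau_1,\tau_2)}V$, and (14) completes the proof. ∎

### B.4 Proof of Lemma 5 and Lemma 6

For a static rule that ranks stage $k$ last, Lemmas 1 and 2 give

$$
EQ\ge\max\{b(1)/2,\ \bar b/k\}. \tag{15}
$$

*Proof of Lemma 5.* Before normalization, the sum of $r$ times the weight of type $r$ lies between $1$ and $C\log R$. So Lemma 8 gives

$$
\min(t,j)^{1-2a}\lesssim s(t)\lesssim\min(t,j)^{1-2a},\qquad t\ge1. \tag{16}
$$

Since $S/\varepsilon^2=R^{1-a+y}$ with $y>a$, we have $\varepsilon^2j\le s(j)$ for large $R$. Part 2 of Lemma 8 then gives $R^{1-a}\lesssim\bar b\lesssim R^{1-a}$ and $b(1)\ge c$.

**The ratio rule.** Take $u$ as in Section 4, so that $\sum_ru_rr^a\lesssim1$. The uniform distribution on $\{1,\dots,h\}$ has transfer function $\sum_{0\le l<h}(1-l/h)z^l$. By (8), its real part is at least $1/2$. When $h|\omega|\le1/2$, its real part is at least $h/4$. Hence

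$$
|P_u|\ge1/2,\qquad |P_u|\gtrsim\min(R,1/|\omega|)^{1-a},\qquad m_u\gtrsim R^{1-a}.
$$

Choose $\Phi=(1-P_u/m_u)/(i\omega P_u)$. Then $\Psi=0$ and $|\Phi|\le CR|z|$. By (12) and (16),

$$
|\Phi|^2f\lesssim\begin{cases}R,&|\omega|\le1/R,\\ 1/|\omega|,&1/R\le|\omega|\le1,\\ 1/\omega^2,&|\omega|\ge1.\end{cases}
$$

So $\lVert\Phi\rVert\lesssim1$. Lemma 9 gives $EQ\lesssim1$, and therefore $\mathcal J^*\lesssim1$.

**Static rules.** The first two terms of $\tau$ follow from (15). For the third, apply $1-G$ to (2). Since $(1-G)L\ge0$,

$$
Q(t)\ge G^kQ(t)+\int_{-\infty}^tg_1(t-t')\,d\xi(t')-\varepsilon .
$$

Iterating $n$ times and using $Q\ge0$ gives

$$
Q(0)\ge\sum_{i=0}^{n-1}\int_{-\infty}^0g_{ik+1}(-t')\,d\xi(t')-n\varepsilon .
$$

The density $g_m$ is at least $c/\sqrt m$ on an interval of length $\sqrt m$, and the covariance of $d\xi$ is nonnegative. So the summand with $m=ik+1\le nk$ has variance at least $cv(\sqrt m)/m\ge cv(\sqrt{nk})/(nk)$. The summands are nonnegatively correlated, so their sum is Gaussian with variance at least $cv(\sqrt{nk})/k$. Taking positive parts, for every integer $n\ge1$,

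$$
v(\sqrt{nk})\ge k(n\varepsilon)^2\quad\Longrightarrow\quad EQ\ge cn\varepsilon. \tag{17}
$$

Let $\rho=R^{\min(\tau_1,\tau_2)-ax}$. We must show that $EQ\gtrsim\rho$, and by (15) we may assume $\rho\ge1$. By definition,

$$
\rho^{1+a}\le\varepsilon^{-(1-a)}k^{-a},\qquad \rho^3\le S^2/(\varepsilon k).
$$

With $w=\sqrt{k\rho/\varepsilon}$, these say that $\min(w^{2-2a},Sw)\ge k\rho^2$. By (16), $v(w)\ge k\rho^2/K$ for some $1\le K\lesssim1$.

Take $n=\lfloor\rho/(K\varepsilon)\rfloor$. If $n=0$, then $\rho\lesssim1$ and (15) suffices. Otherwise, since $v(t)/t^2$ decreases,

$$
v(\sqrt{nk})\ge(n\varepsilon/\rho)\,v(w)\ge k(n\varepsilon)^2.
$$

Then (17) gives $EQ\gtrsim\rho$. ∎

*Proof of Lemma 6.* Here $v(R)\asymp R^2$, so (9) gives $\bar b(1)\ge cR$. Lemma 8 gives $\bar b(\log R)\le C$. The function $\bar b(\cdot)$ is finite and convex, hence continuous. We can therefore choose $\varepsilon\in[1,\log R]$ with $\bar b=R^{1-a}$. The bound on $\mathcal J_k$ follows from (15).

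For the ratio rule, let $n=\ell^5$ and $h=\lceil R/n\rceil$, and take $u_h=R^{-a}$ and $u_1=1-R^{-a}$. Then $\sum_ru_rr^a\le2$ and $m_u\gtrsim R^{1-a}$. Choose

$$
\Phi=\frac{1-P_u/m_u}{i\omega+1/n},\qquad\text{so that}\qquad \Psi=\big(1/n-R^{-a}(1-z^{h-1})\big)\Phi .
$$

We have $|\Phi|\le2n|z|$. Since $\lambda=\beta/R$, Lemma 8 and (12) give

$$
\lVert\Phi\rVert^2\le C\int\frac{d\omega}{\omega^2+n^{-2}}+Cn^2\int\frac{\min(1,h^2\omega^2)}{R\omega^2}\,d\omega\le C\Big(n+\frac{n^2h}R\Big)\le Cn .
$$

Thus $\lVert\Psi\rVert\le3\lVert\Phi\rVert/n\le\varepsilon/\ell^2$. Lemma 9 gives $EQ\lesssim1$, so $\mathcal J^*\lesssim1$. ∎

### B.5 Proof of Theorem 4 and Theorem 7

**The exponent for static rules.** From the definition of $\chi$, we have $a\le\chi<1$, and $a<\chi\le1/2$ when $a<1/2$. Put

$$
x^*=1-\chi,\qquad y^*=\frac{\chi-a^2}{1-a}.
$$

Then $(1-a)(1-x^*)=\tau_1(x^*,y^*)=\psi$ and $ax^*\le\psi$. When $a<1/2$, we also have $a<y^*\le1-a$. We claim that

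$$
\min_{x^*\le x\le1}\max\{ax,\tau_2(x,y^*)\}=\psi. \tag{18}
$$

If $a\ge1/3$, both terms are nondecreasing in $x$, and

$$
ax^*-\psi=a-\chi,\qquad \tau_2(x^*,y^*)-\psi=\frac{1-(3-2a)\chi}{3(1-a)}.
$$

The larger of these is zero by the definition of $\chi$.

If $a\le1/3$, then $\tau_2(x,y^*)$ is nonincreasing in $x$ and meets $ax$ at $x_c=2-2a-y^*$. Here $x_c-x^*=1-2a-a(\chi-a)/(1-a)>0$. So the minimum in (18) is attained at $\min(1,x_c)$ and equals $\max\{\tau_2(1,y^*),ax_c\}$. Moreover,

$$
\tau_2(1,y^*)-\psi=\frac{1-(1+3(1-a)^2)\chi}{3(1-a)},\qquad ax_c-\psi=\frac{a(2-4a+3a^2)-(1-a+a^2)\chi}{1-a}.
$$

Again the larger of these is zero, which proves (18).

Let $x^\circ$ attain (18). The function $\tau_1$ increases in $y$, and $\tau_2$ decreases in $y$. Hence $\tau(x^*,y)\le\psi$ for $y\le y^*$, and $\tau(x^\circ,y)\le\psi$ for $y\ge y^*$.

Conversely, for $x\le x^*$ we have $(1-a)(1-x)\ge\psi$. For $x\ge x^*$ we have $\tau_1(x,y^*)\ge\psi$, so (18) gives $\tau(x,y^*)\ge\psi$. Therefore

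$$
\max_{y\in\mathbb R}\min_{0\le x\le1}\tau(x,y)=\min_{0\le x\le1}\tau(x,y^*)=\psi. \tag{19}
$$

**The exponent for shortest-first.** The functions $\tau_1(1,y)$ and $\tau_2(1,y)$ meet at $y^\circ=(1+2a-2a^2)/(4-2a)$, with value $1/(4-2a)$. Thus

$$
\max_{y\in\mathbb R}\tau(1,y)=\tau(1,y^\circ)=\max\{a,1/(4-2a)\}. \tag{20}
$$

When $a<1/2$, we have $a<y^\circ\le1-a$.

*Proof of Theorem 4.* By Lemma 1, $\mathcal J^*\ge V>0$. In cases 1 and 2 of Lemma 3, either LF or SF has limiting cost $\lesssim V$. In case 3, the bound $\mathcal J_1\lesssim R^{1-a}V$ and (20) give the exponent $\varphi$, while (19) gives the exponent $\psi$. Rounding $R^x$ up to an integer changes these bounds by a constant factor. ∎

*Proof of Theorem 7.* The upper bounds are Theorem 4.

For $a<1/2$, apply Lemma 5 with $y=y^\circ$. By (20) and $\tau(0,y)\ge1-a$, both SF and LF have limiting cost $\gtrsim R^{\varphi}$. Next apply Lemma 5 with $y=y^*$. By (19), every static rule has limiting cost $\gtrsim R^\psi$.

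For $a\ge1/2$, apply Lemma 6. Both SF and LF have limiting cost $\gtrsim R^{1-a}=R^\varphi$. Every static rule has limiting cost $\gtrsim\min_k\max\{k^a,(R/k)^{1-a}\}\ge R^{a(1-a)}=R^\psi$.

In each case the ratio rule has limiting cost $\lesssim1$. These bounds hold for every subsequential limit, and there are finitely many static rules for each $R$. The stated ratios therefore hold for all sufficiently large $N$. ∎
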